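# The Critical Depth for Complete Arrangements in Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight decay training of a deep threshold network reduces to a Lasso problem whose features are activation patterns. This problem has a closed-form solution once all $2^n$ patterns on the $n$ samples occur. We determine the depth at which this happens for a prescribed width $m$. For $\log_2 n\le m\le \sqrt n/\mathrm{polylog}\,n$ and moderate input dimension, the arrangements either never become complete or do so at depth $(1+o(1))\,n/(m^2\log_2(n/m))$, whatever the geometry of the data. No spare neuron is needed. In particular, the least depth at which width $m$ represents every Boolean function of $m$ bits is $(1+o(1))2^m/m^3$. Below the critical depth, we find the exact limit of the optimal training objective for random labels.

## 1 Introduction

Ergen, Gulluk, Lacotte and Pilanci (2023) showed that regularized training with the activation $\mathbb 1\{x\ge0\}$ is a convex problem over the hyperplane arrangement patterns that a network can produce. They generate these patterns by a recursion over the layers. In their example with three samples and width two, one step of the recursion already gives all eight patterns. They call such arrangements *complete*.

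We ask how many steps this recursion takes in general. Our main result determines the number, including its leading constant, for every dataset that reaches completeness at all.

### 1.1 Why does the critical depth matter?

- At the critical depth, a Lasso problem with exponentially many variables collapses to a proximal step in $\mathbb R^n$.
- Beyond it, more layers cannot lower the training objective for any labels.
- Below it, depth can be traded against weight norm, and we compute the exchange rate.
- A threshold layer passes on only $m$ bits. When the samples need all of them, the same neurons must both carry the input and store the labels. It is not obvious that this can be done without losing capacity.

### 1.2 Related work

Counting limits a threshold network with $W$ weights to $O(W\log W)$ labels (Baum and Haussler, 1989). Sakurai (1993) and Maass (1994) attain this order on specially chosen inputs. Baldi and Vershynin (2019) find the logarithm of the number of functions of a layered architecture up to a constant factor.

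For arbitrary separated data, Vershynin (2020) and Rajput et al. (2021) memorize $n$ labels with $\tilde O(n)$ weights, apart from terms depending on dimension and separation. Harel et al. (2024) use hashing to reach about one label per binary weight. We obtain $(1+o(1))\log_2(n/m)$ labels per real weight, which is optimal.

Lupanov (1973) found the asymptotic gate complexity of threshold circuits with unrestricted wiring. For layers of width $m$ on $m$ input bits, the best construction we know is that of Le Roux and Bengio (2010), with about $2^{m-1}$ layers. We save a factor of order $m^3$ and match the lower bound.

Lemma 3.3 of Ergen et al. asserts completeness at width $C\sqrt n/L$ and depth $L$. Its proof uses a capacity estimate for piecewise linear networks that does not hold for threshold networks. By Lemma 2.1 below, the assertion fails for any absolute constant $C$, for example at $L\approx n^{1/4}$. Theorem 2.2 gives the correct condition.

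Several ideas in our proofs are borrowed:

- Relocating one vertex of the cube per layer comes from Le Roux and Bengio.
- Storing a long word in one comparison threshold goes back to Lupanov and Maass.
- The hashing step is the leftover hash lemma (Impagliazzo et al., 1989) for block sources (Chor and Goldreich, 1988).
- Our randomly shifted windows resemble those of Dietzfelbinger and Walzer (2019).
- The entropy saving for approximate computation appears for Boolean circuits in Pippenger (1977).

### 1.3 Contributions

- Theorem 2.2 gives the critical depth, with relative error $O(\log\log n/\log n)$.
- Corollary 2.3 gives the asymptotic depth of universal threshold networks of minimum width.
- Theorem 2.4 gives the worst-case interpolation cost at every fixed fraction of the critical depth.
- Lemmas 3.2 and 3.3 turn copies of an *arbitrary* family of $2^B$ functions into a memory holding almost $B$ prescribed bits per copy.

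**Table 1.** Summary of the results, with $L_0=n/(m^2\log_2(n/m))$.

| Result | Data | Depth | Conclusion |
|---|---|---|---|
| Theorem 2.2(a) | arbitrary | $(1+o(1))L_0$ | the recursion has stabilized |
| Theorem 2.2(b) | arbitrary | $(1-o(1))L_0$ | almost all patterns are missing |
| Corollary 2.3 | $\{0,1\}^m$ | $(1+o(1))2^m/m^3$ | necessary and sufficient for completeness |
| Theorem 2.4 | separated by $m$ hyperplanes | $\lambda L_0$ | exact limiting cost |

**Notation and preliminaries.** Logarithms are binary, $h$ is the binary entropy, and $[k]=\{1,\dots,k\}$. The data matrix is $\mathbf X\in\mathbb R^{n\times d}$. Put $\Lambda=\lceil\log n\rceil$ and $\varepsilon_n=(\log\Lambda)/\Lambda$. Throughout, $n$ is sufficiently large and

$$\Lambda\le m\le \sqrt n/\Lambda^{C_0},\qquad dm\le n/\Lambda^2. \tag{1}$$

The constant $C_0$ and all implied constants are absolute. The second condition makes the capacity of the first layer negligible and is used only for lower bounds.

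## 2 Deep threshold networks of fixed width

A subnetwork has $L-2$ hidden layers of $m$ threshold neurons, followed by one threshold neuron. Each neuron has a bias and reads only the preceding layer. Let $\mathcal H_L(\mathbf X)\subseteq\{0,1\}^n$ be the set of output patterns of subnetworks, and let $\mathbf D$ have these patterns as columns. Define

$$\|\boldsymbol\delta\|_{(L)}=\min\{\|\mathbf w\|_1:\mathbf D\mathbf w=\boldsymbol\delta\},\qquad
\mathcal P_L=\min_{\boldsymbol\delta}\ \tfrac12\|\boldsymbol\delta-\mathbf y\|_2^2+\beta\|\boldsymbol\delta\|_{(L)}.$$

Ergen et al. show that $\mathcal P_L$ is the optimal value of weight decay training for a linear combination of at least $n+1$ subnetworks. For complete arrangements, the penalty becomes $\|(\boldsymbol\delta)_+\|_\infty+\|(-\boldsymbol\delta)_+\|_\infty$.

### 2.1 The critical depth

We start with the standard counting bound.

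**Lemma 2.1.** $\log|\mathcal H_L(\mathbf X)|\le (1+O(1/\Lambda))\,nL/L_0+O(n/\Lambda)$.

A first layer assigns each sample a code in $\{0,1\}^m$. Let $\mathcal H_\infty(\mathbf X)$ consist of the binary labelings for which some first layer gives different codes to samples with different labels. Clearly $\mathcal H_L\subseteq\mathcal H_{L+1}\subseteq\mathcal H_\infty$ for $L\ge3$.

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every $\mathbf X$:*

*(a) If $L\ge(1+C\varepsilon_n)L_0$, then $\mathcal H_L(\mathbf X)=\mathcal H_\infty(\mathbf X)$.*

*(b) If $L\le(1-C\varepsilon_n)L_0$, then $|\mathcal H_L(\mathbf X)|\le 2^{(1-\varepsilon_n)n}$.*

*Hence, if the arrangements are complete at some depth, the least such depth is*

$$\big(1+O(\varepsilon_n)\big)\frac{n}{m^2\log(n/m)}.$$

Thus the geometry of the data decides whether completeness occurs, but to first order it does not affect when. Completeness occurs whenever $m$ hyperplanes separate all the samples. This covers distinct binary inputs with $d\le m$. Using random hyperplanes, it also covers unit vectors at pairwise angles at least $2\pi\ln n/m$.

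**Corollary 2.3.** *The least depth at which threshold networks of width $m$ compute every function $\{0,1\}^m\to\{0,1\}$ is*

$$\Big(1+O\Big(\frac{\log m}{m}\Big)\Big)\frac{2^m}{m^3}.$$

*For large $m$, no depth suffices at width $m-1$.*

### 2.2 The representation space below the critical depth

The unit ball of $\|\cdot\|_{(L)}$ is $\mathrm{Conv}\{\pm\mathbf d:\mathbf d\in\mathcal H_L\}$. For complete arrangements, the largest centered cube inside it is $[-\frac12,\frac12]^n$. The next theorem describes how that cube grows with depth.

**Theorem 2.4.** *Suppose that $m$ hyperplanes separate all the samples and that $L/L_0\to\lambda\in(0,1]$. Define $\rho\in(0,1]$ by $h\big(\frac{1-\rho}{2}\big)=1-\lambda$. Then*

$$\max_{\mathbf y\in[-1,1]^n}\|\mathbf y\|_{(L)}\longrightarrow \frac2\rho .$$

*If $\mathbf y$ is uniform on $\{\pm1\}^n$ and $\beta=\beta_0n$ with $\beta_0>0$ fixed, then in probability*

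$$\|\mathbf y\|_{(L)}\longrightarrow\frac2\rho,\qquad 
\frac{\mathcal P_L}{n}\longrightarrow\min_{0\le t\le1}\Big\{\frac{(1-t)^2}{2}+\frac{2\beta_0t}{\rho}\Big\}.$$

At half the critical depth, only $2^{n/2+o(n)}$ patterns exist. Nevertheless, the worst-case cost is about $2.56$, compared with $2$ at completeness. As $\lambda\to0$, the limiting cost grows like $\sqrt{2/(\lambda\ln2)}$.

## 3 Constructing the hidden layers

Both theorems rest on one result about the layers after the first.

**Proposition 3.1.** *Let $\mathcal X\subseteq\{0,1\}^m$ have at most $n$ points, let $f:\mathcal X\to\{0,1\}$, and let $0\le\eta\le\frac12$. There is a random threshold network of width $m$ and depth at most*

$$(1-h(\eta)+O(\varepsilon_n))L_0$$

*that errs at each $x\in\mathcal X$ with probability at most $\eta+1/n$. For $\eta=0$, some network of this depth computes $f$ exactly.*

### 3.1 From entropy to memorization

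A *source* is a random sequence $Y_0,\dots,Y_{U-1}\in\mathbb F_2^K$ together with discrete side information $\Sigma$. Its surprisal at $v$ is

$$J_v=-\log \mathbb P(Y_v\mid\Sigma,Y_0,\dots,Y_{v-1}),$$

evaluated at the realized values. The source has *rate $R$* if each $J_v$ is at least a sum of independent $[0,\Lambda]$-valued variables whose means total at least $R$.

**Lemma 3.2.** *Partition a finite set into buckets $\mathcal X_{c,v}$, where $c\in[G]$, $0\le v<U$ and $GU\le n$. Suppose each bucket has at most $b$ points, where $b\ge\Lambda^5$. Let the vectors $\phi(x)\in\mathbb F_2^p$ be linearly independent within each bucket. Put*

$$R_\eta=(1-h(\eta)+3/\Lambda)\,b.$$

*Let $Y^0$ be a source of rate $R_0$, and let $Y^1,\dots,Y^G$ be sources of rate $R_\eta$. For every labeling $f$, the sources can be coupled with binary matrices $A^0,\dots,A^G$ and Bernoulli$(\eta)$ variables $E(x)$ so that, with probability at least $1-1/n$,*

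$$\phi(x)^T\big(A^0Y_v^0+A^cY_v^c\big)=f(x)+E(x)\pmod 2\qquad\text{for all }c,v\text{ and }x\in\mathcal X_{c,v}. \tag{2}$$

The source $Y^0$ is a shared mask that makes the labels look uniform for each $c$ separately. Its cost is negligible when $G$ is large.

The entropy of a family of functions may be spread very unevenly over its domain. Random shifts even it out.

**Lemma 3.3.** *Let $\mathcal T$ be a family of $2^B\ge2$ Boolean functions on $\{0,\dots,N-1\}$, extended by zero to $\mathbb Z$, where $N\le n/2$. For $\kappa\in[K]$, draw $T_\kappa\in\mathcal T$ and $s_\kappa\in\{-N+1,\dots,U-1\}$ uniformly and independently. With suitable side information, $Y_v=(T_\kappa(v-s_\kappa))_{\kappa\in[K]}$ is a source of rate $K(B-1)/(U+N)$.*

### 3.2 Carrying and storing with the same neuron

Threshold functions on the cube are closed under negation. They are also closed under AND or OR with a literal, since the literal can be given a sufficiently large weight. Hence

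$$x_a\leftarrow x_a\vee\big(\mathcal C(x)\wedge\tau(x)\big) \tag{3}$$

is a single neuron, for any conjunction of literals $\mathcal C$ and any threshold function $\tau$.

This neuron copies its bit for every sample that does not match the address $\mathcal C$. A sample that does match has vacated bit $a$ beforehand and receives the value of $\tau$. In our construction almost every neuron has this form, so almost every weight stores information.

## 4 Conclusion

We determined the depth at which the arrangements of a threshold network become complete, and the weight decay cost of stopping earlier. In the range (1), the counting bound is attained with constant one on every dataset that the first layer can separate. These are asymptotic existence results and do not give an efficient training algorithm. They also leave open the leading constant at constant or small polylogarithmic depth.

# Appendix

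## A Proofs

Besides the Sauer–Shelah lemma and the Chernoff bound, we use three known facts.

**(F1)** There are $2^{k^2-O(k\log k)}$ threshold functions on $\{0,1\}^k$ (Kahn et al., 1995, sharpening Zuev, 1989).

**(F2)** Let $t\ge4$ be even. If $S$ is a sum of $t$-wise independent $[0,1]$-valued variables and has mean $\mu$, then $\mathbb P(|S-\mu|\ge u)\le8((t\mu+t^2)/u^2)^{t/2}$ (Bellare and Rompel, 1994).

**(F3)** If $S$ is a sum of independent nonnegative variables $Z_i$, then $\mathbb P(S\le\mathbb ES-u)\le\exp(-u^2/(2\sum_i\mathbb EZ_i^2))$. This follows from $e^{-z}\le1-z+z^2/2$ for $z\ge0$.

### A.1 Lemma 2.1

Once the earlier layers are fixed, a neuron with $r<n$ inputs has at most $(en/(r+1))^{r+1}$ patterns on the samples. The first layer therefore contributes at most $m(d+1)\log(en)=O(n/\Lambda)$ to $\log|\mathcal H_L|$. There are at most $Lm$ other neurons, and each contributes at most

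$$(m+1)\log(en/m)=(1+O(1/\Lambda))\,m\log(n/m).\qquad\square$$

### A.2 Theorem 2.2 and Corollary 2.3

For a labeling in $\mathcal H_\infty$, choose a first layer that witnesses this. The label is then a function of the code. Applying Proposition 3.1 to the set of codes, with $\eta=0$, proves (a). Part (b) follows from Lemma 2.1.

For the corollary, take $n=2^m$, $d=m$, and the identity as first layer. At width $m-1$, there are $2^{O(m^3)}$ first layers and $2^{2^{m-1}}$ functions of the code. For large $m$, this gives fewer than $2^{2^m}$ functions. $\square$

### A.3 Theorem 2.4

**Upper bound.** Fix $\eta$ with $(1-\rho)/2<\eta<1/2$. The networks of Proposition 3.1 then fit within depth $L$ for large $n$. Given $\mathbf z\in\mathbb R^n$, apply the proposition to the labels $\mathbb 1\{z_i\ge0\}$. This gives a random $\mathbf d\in\mathcal H_L$ with

$$\mathbb E\langle\mathbf z,2\mathbf d-\mathbf 1\rangle\ge(1-2\eta-2/n)\|\mathbf z\|_1 .$$

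By comparison of support functions, $\mathrm{Conv}\{2\mathbf d-\mathbf 1:\mathbf d\in\mathcal H_L\}$ contains $(1-2\eta-2/n)[-1,1]^n$. Since $\mathcal H_L$ is closed under complementation, $\|2\mathbf d-\mathbf 1\|_{(L)}\le2$. Letting $\eta\downarrow(1-\rho)/2$ gives $\|\mathbf y\|_{(L)}\le2/\rho+o(1)$, uniformly on $[-1,1]^n$.

**Lower bound.** Lemma 2.1 gives $|\mathcal H_L|\le2^{(\lambda+o(1))n}$. A Hamming ball of radius $\eta n$ has at most $2^{h(\eta)n}$ points. Take a union bound for each fixed $\eta<(1-\rho)/2$. With probability tending to one, a uniform $\mathbf y$ satisfies

$$|\langle\mathbf y,2\mathbf d-\mathbf 1\rangle|\le(\rho+o(1))n\qquad\text{for all }\mathbf d\in\mathcal H_L.$$

For $\rho=1$ this is trivial. Since also $\langle\mathbf y,\mathbf 1\rangle=o(n)$ in probability, we get $|\langle\mathbf y,\mathbf d\rangle|\le(\rho/2+o(1))n$.

For any $\boldsymbol\delta$, put $t=\langle\mathbf y,\boldsymbol\delta\rangle/n$. Then

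$$\|\boldsymbol\delta\|_{(L)}\ge\frac{2|t|}{\rho+o(1)},\qquad\|\boldsymbol\delta-\mathbf y\|_2^2\ge n(1-t)^2.$$

These inequalities give all the lower bounds. Taking $\boldsymbol\delta=t\mathbf y$ gives the matching upper bound on $\mathcal P_L$. $\square$

### A.4 Lemma 3.2

Fix $c$. Take a source $Y$ of rate $R_\eta$, a uniform binary matrix $A$, and Bernoulli$(\eta)$ variables $E(x)$, all independent. Put

$$O_v=\big(\phi(x)^TAY_v+E(x)\big)_{x\in\mathcal X_{c,v}}.$$

We first show that $(O_0,\dots,O_{U-1})$ is within total variation distance $\Delta=3Ue^{-\Lambda^2/4}$ of uniform.

**Surprisal.** Fix $v$. Let $a=|\mathcal X_{c,v}|$, and let $E_v$ be the noise on this bucket. Since $R_\eta\le2b$, the Chernoff bound gives

$$\mathbb P(J_v<R_\eta-b/\Lambda)\le e^{-b/(4\Lambda^3)}.$$

The surprisal of $E_v$ is a sum of $a$ independent nonnegative variables, each with mean $h(\eta)$ and second moment at most $3$. By (F3), it is below $ah(\eta)-b/\Lambda$ with probability at most $e^{-b/(6\Lambda^2)}$. Except with probability $2e^{-\Lambda^2/4}$, the surprisal of $(Y_v,E_v)$ is therefore at least

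$$(1-h(\eta))b+ah(\eta)+b/\Lambda\ \ge\ a+b/\Lambda .$$

**Hashing.** Condition on $\Sigma$ and all earlier pairs $(Y_u,E_u)$. Restrict the conditional law of $(Y_v,E_v)$ to atoms of mass at most $2^{-a-b/\Lambda}$. Call this measure $\pi$ and its total mass $\sigma$. It does not depend on $A$, and $\mathbb E(1-\sigma)\le2e^{-\Lambda^2/4}$.

Consider two distinct atoms. If their $Y$-parts differ, they give the same $O_v$ with probability $2^{-a}$ over $A$, by linear independence of the $\phi(x)$. Otherwise they never give the same $O_v$. Hence the image $\pi_A$ of $\pi$ satisfies

$$\mathbb E_A\sum_{o\in\mathbb F_2^a}\big(\pi_A(o)-\sigma2^{-a}\big)^2\le\sum_\omega\pi(\omega)^2\le2^{-a-b/\Lambda}.$$

By Cauchy–Schwarz, the law of $O_v$ given $A$ and the past has expected distance from uniform at most

$$\mathbb E(1-\sigma)+2^{-b/(2\Lambda)}\le3e^{-\Lambda^2/4}.$$

The matrix $A$ and the past determine $O_0,\dots,O_{v-1}$. Summing over $v$ therefore proves the claim.

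**Masking.** Choose $A^0$ uniformly and independently of $Y^0$. Apply the claim with $\eta=0$. For each $c$, the function $f(x)+\phi(x)^TA^0Y^0_v$ on $\bigcup_v\mathcal X_{c,v}$ is within $\Delta$ of uniform. The same holds for $\phi(x)^TA^cY^c_v+E(x)$.

Couple these two functions so that they agree with probability at least $1-2\Delta$. Do this for every $c$, conditionally independently given $(A^0,Y^0)$. Then (2) fails with probability at most $2G\Delta\le6ne^{-\Lambda^2/4}\le1/n$. $\square$

### A.5 Lemma 3.3

For uniform $T\in\mathcal T$, let $I_t(T)$ be the surprisal of $T(t)$ given $T(0),\dots,T(t-1)$. Put $I_t=0$ outside $0\le t<N$. The chain rule gives $\sum_t\mathbb EI_t=B$.

Since $T(t)$ is binary, $\mathbb P(I_t>u)\le2^{-u}$ for $u\ge1$. Therefore

$$\sum_t\mathbb E\min(I_t,\Lambda)\ge B-N2^{-\Lambda}/\ln2\ge B-1 .$$

Let $\Sigma$ consist of the shifts and the values $Y_v$ for $v<0$. Then $J_v=\sum_\kappa I_{v-s_\kappa}(T_\kappa)$, and the summands are independent. Each $v-s_\kappa$ is uniform on $U+N-1$ integers that include $0,\dots,N-1$. So each summand, truncated at $\Lambda$, has mean at least $(B-1)/(U+N)$. $\square$

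### A.6 Proposition 3.1 for narrow networks

Since $n\le2^m$, we may add points and assume $|\mathcal X|=n$, both here and in A.7.

Suppose $m\le\Lambda^{C_0}$. Put $g=\lceil\log m\rceil$ and $G=2^g$. An additional $O(n/m^4)+m^{O(1)}$ layers amounts to $O(\varepsilon_nL_0)$, so we can afford it.

**Step 1: Moves.** Call the output of a layer the *state* of a sample. A *move* overwrites chosen bits by constants for all states in a subcube $\mathcal C$, and fixes all other states. It takes one layer, because each output bit is $x_i$, $x_i\vee\mathcal C(x)$ or $x_i\wedge\neg\mathcal C(x)$.

**Step 2: A workspace.** Some subcube $P$ that fixes the first $4g$ bits contains at most $n/m^4$ samples. While $P$ has fewer than two vacant vertices, merge two of its occupied vertices that have the same label. This takes at most two moves. Call two vacant vertices $o_0$ and $o_1$.

To *retire* a sample $x$ is to send it to $o_{f(x)}$ by one move. Retire all samples in $P$. Then fix the next two bits to obtain a subcube $Q\subset P$ that avoids $o_0$ and $o_1$. This empty subcube is the workspace.

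Divide the other samples into $O(m^4)$ *batches* according to their first $4g+7$ bits. Retire all batches with fewer than $n/m^8$ samples, at a total cost of $O(n/m^4)$.

We process the remaining batches one at a time. One move loads a batch into $Q$ and sets the five bits after those defining $Q$ to zero. We call these the flag, carry, sign, spare and accumulator bits. The last $m'=m-4g-7$ bits still identify the sample within its batch.

All subsequent operations are conditioned on membership in $Q$, so they leave all other states fixed. Any map on $r$ bits, other than the flag and the bits defining $Q$, takes $2^r+1$ moves. For each value of these bits, if the flag is zero, write the image and set the flag. Finally, clear the flag. We call this a *local map*.

**Step 3: Buckets.** Let the batch have $n'$ samples. Put

$$q=\lfloor\log n'\rfloor-6g,\qquad r=\min(10g,m'-q),\qquad b_0=n'2^{-q}\in[G^6,2G^6),\qquad b=(1+1/m)b_0.$$

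Apply a uniform invertible affine map of $\mathbb F_2^{m'}$. The first $q$ bits of the image name the bucket, and the next $r$ bits form an index $i$. Any two samples go to a uniform pair of distinct points. Hence each bucket load has mean $b_0$ and variance at most $b_0$.

A load $u>b$ satisfies $u\le2m^2(u-b_0)^2/b_0$. So the expected number of samples in overloaded buckets is at most $2m^2n'/b_0=O(n'/m^4)$.

If $r=10g$, the expected number of samples sharing both bucket and index with another sample is at most $n'b_02^{-r}=O(n'/m^4)$. If $r=m'-q$, there are none.

Fix a map with $O(n'/m^4)$ exceptional samples, and retire those before loading the batch. Gaussian elimination implements the map by $O(m^2)$ local maps on at most two bits. Then clear the last $e=m'-q-r$ bits, which we call *blank*.

Split the bucket name into $g$ bits for $c$ and a number $0\le v<U$, where $U=2^{q-g}$. Let $\phi(x)$ be the unit vector with index $i$. The buckets now satisfy the hypotheses of Lemma 3.2.

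**Step 4: A family of functions.** Put $N=U/G$, $\ell=G^{12}$ and $k=q-16g$. Read a number below $N$ as a tuple $(t,a,j,z)$, whose entries have $12g$, $g$, $g$ and $k$ bits respectively.

The $k$ positions of $z$ and the $e$ blank positions form the *data field*, whose positions we number from zero. Its size is $w=k+e=m-O(\log m)$. Also $k=\log n-O(\log m)$.

Let $\mathbf e_j\in\{0,1\}^e$ be the $j$th unit vector if $j\in[e]$, and zero otherwise. Let $\mathcal T$ consist of the functions

$$T(t,a,j,z)=\begin{cases}\tau_{t,a}(z,\mathbf e_j)&\text{if }a<w,\\ 0&\text{otherwise,}\end{cases}$$

where the $\tau_{t,a}$ are arbitrary threshold functions.

By (F1), each $\tau_{t,a}$ has $2^{k^2-O(k\log k)}$ possible restrictions to $j=0$. For each restriction, choose weights that give distinct sums for all $z$. The weight on each blank bit can then be chosen independently to give $2^k+1$ different restrictions to the corresponding $j$. Consequently $B=\log|\mathcal T|$ satisfies

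$$B-1\ \ge\ \ell w\big(k^2-O(k\log k)+ek\big)\ \ge\ (1-O(\varepsilon_n))\,\ell m^2\log n. \tag{4}$$

**Step 5: A block.** Fix $T\in\mathcal T$, a shift $-N<s<U$, and a Boolean function $\alpha(c,i)$. The following block adds $\alpha(c,i)T(v-s)$ to the accumulator modulo two and restores every other bit.

1. Replace $v$ by $v-s$ modulo $2U$, using the sign bit as the top bit and the carry bit for the addition. This takes $O(m)$ layers. The condition $0\le v-s<N$ now says exactly that the high bits vanish. Read the low bits as $(t,a,j,z)$.
2. Write $\mathbf e_j$ into the blank bits. If $a<w$, swap data bit $a$ with the spare bit, which is zero. This takes $O(m^2)$ layers.
3. Apply $\ell$ layers, numbered from zero. In layer $t'$, the neuron at data position $a'$ has the form (3). Its conjunction checks that the state is in $Q$, that the high bits vanish, and that $(t,a)=(t',a')$. Its threshold function is $\tau_{t',a'}$, reading the spare bit in place of data bit $a'$. All other neurons copy their bits.
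4. Repeat the swap. Each sample matched at most one neuron, so its data field is restored and its spare bit equals $T(v-s)$.
5. Update the accumulator by a local map on at most $11g+2$ bits. Clear the spare and blank bits, and add $s$ back.

The block has $\ell+O(G^{11})=(1+O(1/m))\ell$ layers.

**Step 6: Total depth.** By Lemma 3.3, a source of rate $R_\eta$ is given by

$$K_\eta=\lceil R_\eta(U+N)/(B-1)\rceil$$

shifted members of $\mathcal T$. The left side of (2) is then a sum of $K_0+GK_\eta$ terms, each computed by one block. Since $GUb_0=n'$,

$$K_0+GK_\eta\le(1-h(\eta)+O(1/\Lambda))\frac{n'}{B-1}+G+1 .$$

After these blocks, two moves send the batch to $o_0$ or $o_1$ according to the accumulator. This empties $Q$ for the next batch. At the end, the output neuron tests whether the state is $o_1$.

Summing over batches and using (4) gives the stated depth. Lemma 3.2 gives the error probability. When $\eta=0$, we choose for each batch a realization in which (2) holds. $\square$

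### A.7 Proposition 3.1 for wide networks

Suppose $m>\Lambda^{C_0}$. Below, the exponents in $\Lambda^{O(1)}$ do not depend on $C_0$. We fix $C_0$ sufficiently large in terms of them.

**Step 1: Compression.** A random hyperplane through the center of $\{0,1\}^w$ separates two given vertices with probability at least $2/(\pi\sqrt w)$. By a union bound, some layer of $\lfloor3\Lambda\sqrt w\rfloor$ neurons is injective on the $n$ samples. This at least halves $w$ while $w>36\Lambda^2$.

After $O(\Lambda)$ layers and padding with zeros, the samples are distinct elements of the field $\mathbb F_{2^w}$ with $w=36\Lambda^2$.

**Step 2: Buckets.** Put

$$\omega=\Big\lfloor\frac m{\Lambda+3}\Big\rfloor,\quad M=(\Lambda-1)\omega,\quad \ell=\Lambda^8,\quad Z=\Big\lfloor\frac n{\Lambda^{15}M}\Big\rfloor,\quad G=\Lambda,\quad U=\ell\Lambda MZ.$$

Then $b_0=n/(GU)$ lies in $[\Lambda^5,2\Lambda^5]$. Let $b=(1+2/\Lambda)b_0$.

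To assign buckets, evaluate a random polynomial of degree less than $2\Lambda$ at $x$, and reduce the binary value modulo $GU$. By (F2), a given bucket has more than $b$ samples with probability at most $\Lambda^{-\Lambda}$. Fix a polynomial for which no bucket does.

Let $\phi(x)$ be the binary representation of $(1,x,\dots,x^{\lfloor b\rfloor-1})$. It has $p=O(\Lambda^7)$ bits. By the Vandermonde determinant, these vectors are linearly independent in each bucket.

Set aside $\Lambda$ memory groups and two scratch groups, each of $\omega$ neurons. At least $\omega$ neurons remain for bookkeeping. Read $v$ lexicographically as

$$(t,\gamma,j,z)\in[\ell]\times[\Lambda]\times[M]\times[Z],$$

where $j$ names a memory neuron outside group $\gamma$.

A Boolean circuit of size $\Lambda^{O(1)}$ computes $c$, this tuple, the position of neuron $j$, and $\phi(x)$. We run it once in the bookkeeping neurons, one gate per layer, and copy the results forward.

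**Step 3: A block.** One layer sets memory neuron $j$ to one and clears the other memory and scratch neurons. Then come $\ell$ layers. In layer $t'$, neuron $a$ of group $\gamma'$ has the form (3). Its conjunction is $(t,\gamma)=(t',\gamma')$, and its threshold function is

$$\mathbb 1\Big\{z\ge\sum_{j'\in[M]}\theta_{t',\gamma',a,j'}\,x_{j'}\Big\},$$

where $x_{j'}$ runs over the memory neurons outside group $\gamma'$. Afterwards, group $\gamma$ holds the vector $(\mathbb 1\{z\ge\theta_{t,\gamma,a,j}\})_{a\in[\omega]}$.

Copy this vector to one scratch group, using $\Lambda$ layers of the form (3). Any parity of its bits then takes two layers. The other scratch group compares the relevant sum with $1,\dots,\omega$, and one neuron takes the alternating sum of the results.

Thus $O(p)$ further layers add this block's contribution to the left side of (2) into an accumulator. The whole block has $(1+O(1/\Lambda))\ell$ layers.

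**Step 4: The source.** Take $K$ blocks, with all thresholds $\theta$ independent and uniform on $[Z']$, where $Z'=\lceil(1+1/\Lambda)Z\rceil$. Let $Y_v\in\mathbb F_2^{K\omega}$ list their outputs at $v$. Given the past, its coordinates are independent.

If a coordinate has $\theta=z$, then the past reveals only that $\theta\ge z$. Its surprisal is therefore

$$\log(Z'-z+1)\ \ge\ H:=\log(Z/\Lambda)=\log(n/m)-O(\log\Lambda).$$

The events $\theta=z$ are independent across coordinates, and each has probability $1/Z'$. Since $H\le\Lambda$, the source has rate $K\omega H/Z'$. Hence $K_\eta=\lceil R_\eta Z'/(\omega H)\rceil$ blocks give rate $R_\eta$.

**Step 5: Total depth.** Apply Lemma 3.2 with these sources. We have $G\ell Zb_0=n/(\Lambda M)$ and $\Lambda\omega M=(1-O(1/\Lambda))m^2$. The depth is therefore at most

$$(1+O(1/\Lambda))\,\ell\,(K_0+GK_\eta)+\Lambda^{O(1)}
\le(1-h(\eta)+O(1/\Lambda))\frac{n}{m^2H}+\Lambda^{O(1)}.$$

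By (1), $L_0\ge\Lambda^{2C_0-1}$, so this is at most $(1-h(\eta)+O(\varepsilon_n))L_0$. Lemma 3.2 gives the error probability, and an exact realization when $\eta=0$. $\square$
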